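\documentclass{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage{xspace}
\usepackage{hyperref}

\newcommand*{\OPT}{\ensuremath{\textsc{Opt}}\xspace}
\newcommand*{\PROBLEM}{\textsc{CloudScheduling}\xspace}
\newcommand*{\LEVEL}{\textsc{LevelDispatch}\xspace}
\newcommand*{\RESERVE}{\textsc{ReserveDispatch}\xspace}
\newcommand*{\NF}{\textsc{NextFit}\xspace}
\newcommand{\eps}{\varepsilon}
\newcommand{\rdet}{\rho_{\mathrm{det}}}
\newcommand{\rrand}{\rho_{\mathrm{rand}}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\begin{document}

\title{Tight Bounds for Cost-efficient Scheduling\\ on Machines from the Cloud}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Jobs with deadlines arrive online and have to be processed, at minimum cost, on machines rented from the cloud.
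Each of $k$ machine types has its own price and setup time, and the size of a job depends on the type.
Suppose that prices lie in $[1,c]$, that $s$ is the largest setup time, and that every job has slack at least $(1+\eps)s$ on its fastest type, where $0<\eps\le 1$.
For $k=2$, M\"acker, Malatyali, Meyer auf der Heide and Riechers proved a lower bound of $\Omega(c/\eps)$ on the competitiveness and, provided that the optimal cost is not too small, an upper bound of $O(c/\eps+1/\eps^3)$.

We close this gap and need no assumption on the optimal cost.
For every $k\ge2$, the best possible competitiveness, in the worst case over prices and setup times, is $\Theta(c/\eps+\log k)$.
It is achieved by a deterministic algorithm that runs in polynomial time for fixed $k$.
We also determine the leading constant as $k\eps\to0$.
For $\eps\le 1/k$, the best competitiveness is $(1+O((k\eps)^{1/3}))\,\gamma(c)/\eps$ for an explicit function $\gamma$, which equals $\max\{2/3,\,c/4\}$ for $c\ge 2$.
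Both lower bounds hold for randomized algorithms.
\end{abstract}

\section{Introduction}
A customer of a cloud provider can rent any number of machines and pays for the time during which they are open.
The machines come in several types, which differ in price and in how well they suit a given job.
Moreover, a new machine needs some time to start.
An online scheduler that faces a sudden burst of jobs therefore loses part of each job's time window, and it may be forced onto a fast and expensive type where a cheap machine, started in advance, would have sufficed.

M\"acker, Malatyali, Meyer auf der Heide and Riechers~\cite{source} introduced the problem \PROBLEM to measure this loss.
They treated two machine types and left two questions open: what is the right competitiveness, and what can be achieved with more types?
We answer both questions.

\subsection{Problem Description}
We use the model of~\cite{source} with an arbitrary number of types.

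\paragraph{Machine Environment}
A \emph{catalog} consists of $k$ machine types $\tau\in[k]=\{1,\dots,k\}$ with prices $c_\tau\in[1,c]$ and setup times $s_\tau\ge0$.
We write $s=\max_\tau s_\tau$ and assume $s>0$.
Any number of machines can be opened at any time $t\ge0$.
A machine of type $\tau$ spends its first $s_\tau$ time units on the setup.
Afterward it can process one job at a time and can be closed.
If it is open for $L\ge s_\tau$ time units in total, it costs $c_\tau L$.
We call $f_\tau=c_\tau s_\tau$ the \emph{setup cost} of type $\tau$.

\paragraph{Job Characteristics}
Each of $n$ jobs $j$ has a release time $r_j\ge0$, a deadline $d_j$ and sizes $p_{j,\tau}>0$, $\tau\in[k]$, all of which become known at time $r_j$.
The job has to run without interruption on one machine within its \emph{window} $[r_j,d_j]$, and this takes time $p_{j,\tau}$ on type $\tau$.
Let $p_j=\min_\tau p_{j,\tau}$, and fix a type attaining the minimum as the \emph{fastest type} of $j$.
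The \emph{slack} of $j$ is $\sigma_j=d_j-r_j-p_j$.
Every feasible schedule starts $j$ in $[r_j,r_j+\sigma_j]$.
An \emph{exclusive} machine is set up, processes a single job and is then closed.

\paragraph{Objective Function}
All deadlines have to be met, and the total cost of the machines is to be minimized.
We write \OPT both for an optimal offline schedule and for its cost.

\paragraph{Quality Measure}
As in~\cite{source}, instances have a \emph{minimum slack} $\beta$, which means $\sigma_j\ge\beta$ for all jobs.
No finite competitiveness is possible for $\beta<s$~\cite{source}.
Throughout the paper,
\[
\beta=(1+\eps)s=s+\delta,\qquad \delta=\eps s,\qquad 0<\eps\le1,
\]
and the algorithm knows $\eps$ and the catalog.
It is \emph{$\rho$-competitive} if, on every instance with minimum slack $\beta$, it always meets all deadlines and has (expected) cost at most $\rho\cdot\OPT$.
The adversary is oblivious.
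We denote by $\rdet(k,c,\eps)$ and $\rrand(k,c,\eps)$ the best competitiveness of deterministic and of randomized algorithms, in the worst case over all catalogs.
All constants hidden in asymptotic notation are absolute, and logarithms are binary.

In~\cite{source} it is further assumed that $\OPT=\Omega(c\cdot r_{\max})$, where $r_{\max}$ is the last release time, and that time is scaled so that all sizes are at least $1$.
We make neither assumption, so our upper bounds apply in particular to the setting of~\cite{source}.

\subsection{Related Work}
The closest work is~\cite{source}.
Its main theorem gives an $O(c/\eps+1/\eps^3)$-competitive algorithm for $k=2$ and $1/s\le\eps\le1$ under the assumptions just mentioned.
That algorithm collects jobs over intervals of length $\delta/2$ and solves an integer linear program for each batch.
The same paper proves a lower bound of $\Omega(c/\eps)$.
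We know of no later improvement of either bound.
We adopt its batching intervals, and Lemma~\ref{le:burst} refines its lower bound construction.

For identical machines, Azar et al.~\cite{azar13} study the tradeoff between cost and delay caused by setup times, and Saha~\cite{saha13} studies renting with deadlines when time is billed in fixed units.
Bidlingmaier~\cite{bidlingmaier} considers preemptive jobs on identical processors with wake-up costs but without setup times.
His reduction to machine minimization treats long jobs, short windows and long windows separately, and counts the time blocks that a processor of the optimum touches.
Our analysis uses a similar division and count.

Choosing the types for a batch of jobs is a facility location problem.
Azar and Touitou~\cite{azartouitou} give a deterministic framework for network design and facility location with deadlines, which loses a factor logarithmic in the number of purchasable items.
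The level rule of Section~\ref{sec:level} and the charging scheme in Lemma~\ref{le:loose} are theirs.
We include the proof because we need the logarithm to multiply only the setup costs.
For set cover with delay or deadlines, lower bounds were proved by Azar et al.~\cite{ackt} and by Touitou~\cite{touitou}.
Lemma~\ref{le:types} is a bound of this kind, which we prove directly for machines of equal price.
Finally, the packing in Section~\ref{sec:harmonic} adapts the \textsc{Harmonic} algorithm of Lee and Lee~\cite{leelee}.

\subsection{Our Results}
Our first algorithm is deterministic and $O(c/\eps+\log k)$-competitive, and its running time is $2^k\cdot\mathrm{poly}(n,k)$ (Theorem~\ref{th:order}).
For two types, this removes the term $1/\eps^3$, the assumption on \OPT and the integer programs from the result of~\cite{source}.
For all $k\ge2$, the bound is tight:
\[
\rdet(k,c,\eps),\ \rrand(k,c,\eps)\ =\ \Theta(c/\eps+\log k).
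\]

Our second algorithm attains the optimal leading constant as $k\eps\to0$.
Define
\begin{equation}\label{eq:gamma}
\gamma(c)=\frac12\,\sup_{a,b}\ \frac{a+1}{b+1}\cdot\min\Big\{c,\frac ba\Big\},
\end{equation}
where $a,b$ range over the integers with $0\le a\le b$ and $b\ge1$, and division by zero yields $\infty$.
For $k\ge2$ and $\eps\le1/k$, Theorem~\ref{th:sharp} states that
\[
\frac{\gamma(c)}{\eps}\ \le\ \rrand(k,c,\eps)\ \le\ \rdet(k,c,\eps)\ \le\ \big(1+O((k\eps)^{1/3})\big)\frac{\gamma(c)}{\eps}.
\]
For example, with two types and $c\ge8/3$ the optimal competitiveness is $(1+O(\eps^{1/3}))\,c/(4\eps)$.
To first order, randomization does not help and additional types do no harm as long as $k=o(1/\eps)$.

\section{Preliminaries}
We first evaluate $\gamma$ and then prove the two lower bounds.

\begin{proposition}\label{pr:gamma}
We have $\gamma(c)\ge c/4$ for all $c\ge1$.
Moreover, $\gamma(1)=1/2$, and $\gamma(c)=\max\{2/3,\,c/4\}$ for $c\ge2$.
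\end{proposition}

\begin{proof}
Consider the term under the supremum in~\eqref{eq:gamma}.
It equals $c/2$ for $(a,b)=(0,1)$, and if $c\ge2$ it equals $4/3$ for $(a,b)=(1,2)$.
If $b\ge2a+1$, it is at most $c/2$.
If $b\le2a$, then $a\ge1$ and it is at most $\frac{a+1}{a}\cdot\frac{b}{b+1}\le\frac{2a+2}{2a+1}\le\frac43$.
For $c=1$, it is at most $1$, with equality if $a=b$.
\end{proof}

The first lower bound uses a single burst of identical jobs.
The integers $a$ and $b$ are the numbers of jobs that fit on a cheap and on an expensive machine opened in response to the burst.

\begin{lemma}\label{le:burst}
Suppose that the catalog contains two types with setup time $s$ and prices $1$ and $c$.
Then no randomized algorithm has competitiveness below $\gamma(c)/\eps$.
\end{lemma}

\begin{proof}
Call the two types $A$ and $B$, with prices $1$ and $c$, respectively.
Fix $a,b$ as in~\eqref{eq:gamma} and a small $\eta>0$, and let
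\[
x=(1+\eta)\frac{\delta}{b},\qquad y=(1+\eta)\frac{\delta+x}{a+1}.
\]
At time $s$, release $n$ jobs with deadline $s+\beta+x$, size $y$ on $A$ and size $x$ on $B$.
On all other types, their size exceeds the length of the window.
Their slack is at least $\beta$.

A machine of type $A$ or $B$ opened at time $s$ or later has at most $\delta+x$ time units for processing.
As $(\delta+x)/y<a+1$ and $(\delta+x)/x<b+1$, it processes at most $a$ or $b$ jobs, respectively.
These machines therefore cost at least $\kappa=(s/b)\min\{c,b/a\}$ per job.

Let $X$ be the number of machines that a competitive algorithm opens before time $s$.
It is almost surely finite, and its distribution does not depend on $n$.
Each of these machines processes at most $q=(\beta+x)/\min\{x,y\}$ jobs.
By dominated convergence, $\mathbb E[\min\{1,qX/n\}]\to0$ as $n\to\infty$.
Hence the expected cost is at least $(1-o(1))\,n\kappa$.

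An offline schedule can open machines of type $A$ at time $0$ and put $m=\lfloor(\beta+x)/y\rfloor$ jobs on each.
We have $my>\beta+x-y\ge s-\eta(\delta+x)>0$, and so
\[
\OPT\le\lceil n/m\rceil s+ny\le s+ny\Big(1+\frac{s}{s-\eta(\delta+x)}\Big).
\]
Let $n\to\infty$ and then $\eta\to0$.
Since $y\to\frac{\delta(b+1)}{b(a+1)}$, the competitiveness is at least
\[
\kappa\cdot\frac{b(a+1)}{2\delta(b+1)}=\frac1{2\eps}\cdot\frac{a+1}{b+1}\cdot\min\Big\{c,\frac ba\Big\}.\qedhere
\]
\end{proof}

For large $n$, these instances satisfy $\OPT\ge c\cdot r_{\max}$.
For $(a,b)=(0,1)$, all sizes exceed $\eps s$, so the bound $c/(4\eps)$ holds under all assumptions of~\cite{source} whenever $\eps\ge1/s$.
If sizes are required to be at least $1$, then the other pairs $(a,b)$, as well as the next lemma, need $s$ to be sufficiently large.

\begin{lemma}\label{le:types}
If all $k\ge4$ types have price $1$ and setup time $s$, then no randomized algorithm has competitiveness below $\lfloor\frac12\log k\rfloor/12$.
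\end{lemma}

\begin{proof}
By Yao's principle, it suffices to consider a deterministic algorithm on a random instance.
Let $h=\lfloor\frac12\log k\rfloor$ and take a complete binary tree of height $h$.
We identify $4^h$ of the types with the pairs $(u,y)$, where $u$ is a leaf and $y$ assigns a bit to each of the $h$ proper ancestors of $u$.
The other types will be too slow for every job, and we ignore them.
A \emph{labeling} $x$ assigns a bit to every inner node, and $x|_u$ is its restriction to the ancestors of $u$.
For an inner node $v$, let $U_v$ be the set of leaves of its left subtree, and let
\[
S_v(x)=\{(u,x|_u):u\in U_v\}.
\]

\emph{The instance.}
Draw a labeling $z$ uniformly at random.
Call $x$ \emph{admissible for $v$} if it agrees with $z$ on every node whose right subtree contains $v$.
Give the leaves, from left to right, consecutive time slots of length $\beta+s$, and let $I_v$ be the union of the slots of $U_v$.
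For each inner node $v$, and each set $Y$ of types that meets $S_v(x)$ for every $x$ admissible for $v$, create a job with window $I_v$.
Its size is $2^{-h-k}s$ on the types in $Y$ and exceeds $|I_v|$ on all others.
Every job has slack at least $\beta$, and there are at most $2^{h+k}$ jobs.

The labeling $z$ is admissible for every $v$, so each job of $v$ can run on a type in $S_v(z)$.
It thus suffices to open one machine of type $(u,z|_u)$ at the start of the slot of each leaf $u$.
The total processing time is at most $s$, and hence $\OPT\le(2^h+1)s\le\frac32\cdot2^hs$.

\emph{The algorithm has to guess.}
Let $P_v$ be the set of types on which the algorithm processes the jobs of $v$.
Then $P_v\supseteq S_v(x)$ for some admissible $x$, since otherwise the complement of $P_v$ would be the set $Y$ of a job of $v$.
Let $x_v$ be the lexicographically first such labeling.
The bit $z(v)$ affects only jobs of nodes in the right subtree of $v$, and these are not released before $I_v$ ends.
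Hence $P_v$ and $x_v$ are determined by the other bits of $z$, and $x_v(v)\ne z(v)$ holds with probability $1/2$.

\emph{Counting types.}
For a type $(u,y)$, follow the path from the root to $u$.
Call a node on it a \emph{left error} or a \emph{right error} if $y$ and $z$ differ there and the path continues to the left or to the right, respectively.
The \emph{key} of the type is the last left error that is not preceded by a right error, if such a node exists.

Suppose $x_v(v)\neq z(v)$, and let $u\in U_v$.
The type $(u,x_v|_u)\in P_v$ has a left error at $v$ and, by admissibility, no right error above $v$.
So its key is $v$ unless the first error below $v$ is a left error.
Consider the topmost nodes in the left subtree of $v$ at which $x_v$ and $z$ differ.
Their subtrees are disjoint.
In each of them, exactly half of the leaves have a right error as their first error below $v$.
The remaining leaves of $U_v$ have no error below $v$.
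Thus $P_v$ contains at least $|U_v|/2$ types with key $v$.

A type has at most one key.
The expected number of types that the algorithm uses is therefore at least $\sum_v|U_v|/4=h2^h/8$.
Each of them costs at least $s$, which gives the ratio $h/12$.
\end{proof}

\section{An $O(c/\eps+\log k)$-competitive Algorithm}
The algorithm lets jobs wait and then dispatches them in batches to newly opened machines.
We first describe how a single batch is scheduled, and afterward how the batches are formed.

We will use the following fact several times.
If \NF packs items of size at most $C$ and total size $P$ into bins of capacity $C$, it uses at most $1+2P/C$ bins, because any two consecutive bins together hold more than $C$.

\subsection{Dispatching a Batch}
Let $\Delta=\delta/2$, and define the \emph{dispatch deadline} of job $j$ by
\[
e_j=d_j-p_j-s-\Delta=r_j+\sigma_j-s-\Delta\ \ge\ r_j+\Delta .
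\]
A job can either share a machine of some type $\tau\in[k]$ or take option $0$, an exclusive machine of its fastest type.
Let $w_{j,0}$ be the cost of this exclusive machine, let $f_0=0$, and for $\tau\in[k]$ let
\[
w_{j,\tau}=\begin{cases}(1+4/\eps)\,c_\tau p_{j,\tau}&\text{if }p_{j,\tau}\le\Delta,\\ \infty&\text{otherwise.}\end{cases}
\]
For a set $Q$ of jobs, define
\[
g(Q)=\min_{T\subseteq[k]}\Big(\sum_{\tau\in T}f_\tau+\sum_{j\in Q}\ \min_{\tau\in T\cup\{0\}}w_{j,\tau}\Big).
\]
The function $g$ is finite and subadditive, and it is positive on nonempty sets.

To \emph{dispatch} $Q$ at time $t$, we compute a minimizing set $T$ and a minimizing option for each job.
Jobs with option $0$ get their exclusive machines.
Jobs with option $\tau\ne0$ are packed by \NF onto machines of type $\tau$ with load at most $\Delta$ each.
All machines are opened at time $t$, work without idling, and are closed when they are done.

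\begin{lemma}\label{le:dispatch}
If $t\in[r_j,e_j]$ for all $j\in Q$, then dispatching $Q$ at time $t$ meets all deadlines and costs at most $g(Q)$.
\end{lemma}

\begin{proof}
Job $j$ is finished by time $t+s+\max\{p_j,\Delta\}\le d_j$.
If the jobs with option $\tau\neq0$ have total size $P$, their machines cost at most $(1+2P/\Delta)f_\tau+c_\tau P\le f_\tau+(1+4/\eps)c_\tau P$.
\end{proof}

For the analysis, we derive a reference option $o(j)$ for each job from \OPT.
If \OPT processes $j$ on type $\tau$, let $o(j)=\tau$ if $p_{j,\tau}\le\Delta$, and $o(j)=0$ otherwise.
Write $w^*_j=w_{j,o(j)}$ and $w^*(Q)=\sum_{j\in Q}w_j^*$.

\begin{lemma}\label{le:reference}
$\sum_jw^*_j\le c\,(1+4/\eps)\,\OPT$.
\end{lemma}

\begin{proof}
If \OPT processes $j$ on type $\tau$, it pays $c_\tau p_{j,\tau}\ge p_{j,\tau}$ during that time.
If $o(j)=\tau$, then $w_j^*=(1+4/\eps)c_\tau p_{j,\tau}$.
Otherwise $p_{j,\tau}>\eps s/2$, and $w_j^*\le c(s+p_j)\le c(1+2/\eps)p_{j,\tau}$.
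\end{proof}

\subsection{The \LEVEL Algorithm}\label{sec:level}
Let $J_1=\{j:\sigma_j<2\beta\}$ and $J_2=\{j:\sigma_j\ge2\beta\}$.
The algorithm, given in Figure~\ref{fig:level}, treats these sets independently.
On the setup costs, it loses a factor of $O(1/\eps)$ for $J_1$ and a factor of $O(1+\log k)$ for $J_2$.
On the costs $w_j^*$, it loses only a constant factor in both cases.
This is why $c/\eps$ and $\log k$ add up instead of multiplying.

\begin{figure}[ht]
\rule{\textwidth}{0.4pt}
\LEVEL($\eps$)\\
At each time $t$, perform the following steps in this order.
\begin{enumerate}
\item Add the jobs released at $t$ to the waiting jobs.
Give each new job $j\in J_2$ the level $\lceil\log g(\{j\})\rceil$.
\item If $t$ is a multiple of $\Delta$, dispatch all waiting jobs of $J_1$ as one batch.
\item While some waiting job $j\in J_2$ has $e_j=t$, perform a \emph{round} with \emph{trigger} $j$.
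The level $\ell$ of the round is the level of $j$ plus one.
\begin{enumerate}[label={\arabic{enumi}.\arabic*}]
\item Call the waiting jobs of $J_2$ with level at most $\ell$ \emph{eligible}.
Sort them by nondecreasing dispatch deadline, with $j$ first.
\item Dispatch the shortest prefix $Q$ with $g(Q)\ge2^{\ell+1}$, or all eligible jobs if there is no such prefix.
\item Set the level of each remaining eligible job to $\ell$.
\end{enumerate}
\end{enumerate}
\vspace{-.3cm}
\rule{\textwidth}{0.4pt}
\caption{The \LEVEL algorithm. Step~3 follows Azar and Touitou~\cite{azartouitou}.}
\label{fig:level}
\end{figure}

Every job $j$ is dispatched during $[r_j,e_j]$, so the schedule is feasible by Lemma~\ref{le:dispatch}.

\begin{lemma}\label{le:tight}
The cost for $J_1$ is at most $w^*(J_1)+6(1+1/\eps)\OPT$.
\end{lemma}

\begin{proof}
For a batch $Q$, the value $g(Q)$ is at most $w^*(Q)$ plus the setup costs of the machines on which \OPT processes jobs of $Q$.
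Consider a machine of \OPT that has type $\tau$ and is open during $[t,t+L]$.
Its jobs from $J_1$ are released in $[t-2\beta,t+L]$ and dispatched in $[t-2\beta,t+L+\Delta]$.
Hence they belong to at most $(L+2\beta)/\Delta+2=L/\Delta+6+4/\eps$ batches.
Since $s_\tau\le\min\{s,L\}$, the machine contributes at most
\[
c_\tau s_\tau\,(L/\Delta+6+4/\eps)\le(6+6/\eps)\,c_\tau L .
\]
Summing over all machines proves the claim.
\end{proof}

An \emph{opening} is a pair of a type $\tau\in[k]$ and a point in time.
Its cost is $f_\tau$.

\begin{lemma}\label{le:openings}
There is a set $\mathcal O$ of openings with total cost $F\le5\,\OPT$ such that, for every $j\in J_2$ with $o(j)\ne0$, it contains an opening of type $o(j)$ at a time in $[r_j,e_j]$.
\end{lemma}

\begin{proof}
For each machine of \OPT that has type $\tau$ and is open during $[t,t+L]$, include an opening of type $\tau$ at each multiple of $\beta$ in $[t-2\beta,t+L+\beta]$.
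These cost at most $c_\tau s_\tau(L/\beta+4)\le5c_\tau L$.

Suppose that this machine starts $j\in J_2$ at time $t_j$, and let $u=\min\{t_j,\,r_j+\sigma_j-2\beta\}$.
Then $u\ge r_j$ and $u+\beta\le r_j+\sigma_j-\beta\le e_j$.
Also $t_j-2\beta\le u\le t_j$, because $t_j\le r_j+\sigma_j$.
So $[u,u+\beta]$ lies in both $[r_j,e_j]$ and $[t-2\beta,t+L+\beta]$, and it contains a multiple of $\beta$.
\end{proof}

\begin{lemma}\label{le:loose}
The cost for $J_2$ is at most $30\,w^*(J_2)+(60+6\lceil\log k\rceil)F$.
\end{lemma}

\begin{proof}
Levels never decrease, so a job $j$ that is eligible in a round of level $\ell$ has $g(\{j\})\le2^\ell$.
By the choice of the prefix and subadditivity, the round costs at most $3\cdot2^\ell$.
We also note the following property.
\begin{equation}\label{eq:levels}
\text{Right after a round of level $\ell$, all waiting jobs of $J_2$ have level at least $\ell$.}
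\end{equation}

Call a round \emph{primary} if its trigger was not eligible in any earlier round.
Otherwise, its \emph{parent} is the last earlier round in which the trigger was eligible.
A child of a round of level $\ell$ has level $\ell+1$.
No round has two children, because the trigger of the second child would still be waiting with level $\ell$ after the first child, contrary to~\eqref{eq:levels}.
Let $\Sigma_1$ and $\Sigma_2$ be the sums of $2^{\text{level}}$ over all primary rounds and over all parents, respectively.
Then the total cost is at most $3(\Sigma_1+2\Sigma_2)$.

\emph{Primary rounds.}
Let $j$ and $j'$ trigger two primary rounds of the same level, in this order.
As $j'$ was not eligible in the first of them, $r_{j'}>e_j$.
So the intervals $[r_j,e_j]$ of the triggers of primary rounds are disjoint within each level.

If $j$ triggers a primary round of level $\ell$, then $2^{\ell-2}<g(\{j\})\le f_{o(j)}+w_j^*$.
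Hence $2^\ell<8w_j^*$ or $2^\ell<8f_{o(j)}$.
In the first case, we charge $2^\ell$ to $j$.
In the second case $o(j)\neq0$, and we charge it to an opening in $\mathcal O$ of type $o(j)$ during $[r_j,e_j]$.
An opening of cost $f$ is charged at most once per level, and only if $2^\ell<8f$.
Therefore $\Sigma_1\le8w^*(J_2)+16F$.

\emph{Parents.}
Let $R$ be a parent of level $\ell$ that dispatches the set $Q_R$, and let $R'$ be its child.
Since $R$ leaves the trigger of $R'$ waiting, we have $g(Q_R)\ge2^{\ell+1}$, and no dispatch deadline in $Q_R$ is later than the time of $R'$.
Let $I_R$ be the closed interval from the first release time in $Q_R$ to the time of $R'$.
It contains $[r_j,e_j]$ for all $j\in Q_R$.

The intervals $I_R$ are disjoint within each level.
Indeed, let $S$ be a later parent of level $\ell$.
It cannot lie between $R$ and $R'$, as the trigger of $R'$ would then be eligible in $S$.
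So $S$ comes after $R'$.
The jobs of $Q_S$ have level at most $\ell$, and by~\eqref{eq:levels} they are released strictly after the time of $R'$.

Let $\mathcal O_R$ consist of the openings in $\mathcal O$ that lie in $I_R$ and cost more than $2^\ell/k$.
In the definition of $g(Q_R)$, choose $T$ to consist of the types of these openings and all types with $f_\tau\le2^\ell/k$.
Then $o(j)\in T\cup\{0\}$ for all $j\in Q_R$, and so
\[
2^{\ell+1}\le g(Q_R)\le2^\ell+\sum_{(\tau,t)\in\mathcal O_R}f_\tau+w^*(Q_R).
\]
It follows that
\[
2^\ell\le\sum_{(\tau,t)\in\mathcal O_R}\min\{f_\tau,2^\ell\}+w^*(Q_R).
\]
We sum this over all parents.
The sets $Q_R$ are disjoint.
An opening of cost $f$ appears at most once per level, and only if $2^\ell<kf$.
It contributes at most $2f$ over all levels with $2^\ell\le f$, and $f$ for each of the at most $\lceil\log k\rceil$ other levels.
Thus $\Sigma_2\le(2+\lceil\log k\rceil)F+w^*(J_2)$, and the claim follows.
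\end{proof}

\begin{theorem}\label{th:order}
For every catalog and $0<\eps\le1$, \LEVEL is $O(c/\eps+\log k)$-competitive and needs $2^k\cdot\mathrm{poly}(n,k)$ arithmetic operations.
For $k\ge2$, both $\rdet(k,c,\eps)$ and $\rrand(k,c,\eps)$ are $\Theta(c/\eps+\log k)$.
\end{theorem}

\begin{proof}
By Lemmas~\ref{le:reference}--\ref{le:loose}, the competitiveness is at most
\[
30c(1+4/\eps)+6(1+1/\eps)+300+30\lceil\log k\rceil .
\]
There are at most $n$ nonempty batches, and $g$ is evaluated $O(n^2)$ times, each time by enumerating the $2^k$ sets $T$.
The lower bound follows from Proposition~\ref{pr:gamma} and Lemmas~\ref{le:burst} and~\ref{le:types}.
\end{proof}

\section{An Algorithm with the Optimal Leading Constant}
To match Lemma~\ref{le:burst}, an algorithm has to pack a burst of different jobs about as well as a burst of identical ones.
This alone leaves a gap of a factor of two.
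In Lemma~\ref{le:burst}, the offline schedule spends half of its cost on setups, whereas under sustained load it can reuse its machines and avoid this expense.
We therefore respond to every burst by opening a reserve that can absorb much larger bursts for a while.
The reserves have lower-order cost.
The bursts that exceed them are either negligible or far apart, and for bursts that are far apart we recover the factor of two.

In this section $\eps\le1/k$, and we use the parameters
\[
N=\lfloor(k\eps)^{-1/3}\rfloor,\qquad D=s/N,\qquad H=2N+4 .
\]
Until the proof of Theorem~\ref{th:sharp}, we assume $N\ge4$.
In particular, $\delta\le s/N^3\le D/2$.
\emph{Phase $i$} is the time interval $[iD,(i+1)D)$.
The \emph{value} of a job is $\mu_j=\min_\tau c_\tau p_{j,\tau}$.
Note that
\[
p_j\le\mu_j\qquad\text{and}\qquad\sum_j\mu_j\le\OPT .
\]

\subsection{Packing a Burst}\label{sec:harmonic}
Let $m_{j,\tau}=\lfloor(\delta+p_j)/p_{j,\tau}\rfloor$.
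This many copies of $j$ fit on a machine of type $\tau$ opened at time $r_j$.
The next lemma is the counterpart of Lemma~\ref{le:burst}.

\begin{lemma}\label{le:copies}
Every job $j$ satisfies $\min_\tau c_\tau/m_{j,\tau}\le2\gamma(c)\mu_j/\delta$.
\end{lemma}

\begin{proof}
Let $\tau$ be a type with $\mu_j=c_\tau p_{j,\tau}$, and let $\tau'$ be the fastest type of $j$.
Put $a=m_{j,\tau}$ and $b=m_{j,\tau'}=\lfloor1+\delta/p_j\rfloor$.
Then $0\le a\le b$, $b\ge1$ and $p_j>\delta/b$.
Hence
\[
p_{j,\tau}>\frac{\delta+p_j}{a+1}>\frac{\delta(b+1)}{b(a+1)} .
\]
Using $c_{\tau'}\le c\cdot c_\tau$, we obtain
\[
\min\Big\{\frac{c_\tau}a,\frac{c_{\tau'}}b\Big\}\le\frac{c_\tau}{b}\min\Big\{\frac ba,c\Big\}\le\frac{\mu_j}{\delta}\cdot\frac{a+1}{b+1}\min\Big\{\frac ba,c\Big\}\le\frac{2\gamma(c)\mu_j}{\delta}.\qedhere
\]
\end{proof}

The procedure \textsc{Pack} receives some of the jobs of one phase, each at its release time.
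For job $j$, it chooses a type $\tau$ minimizing $c_\tau/m_{j,\tau}$ and sets $m_j=m_{j,\tau}\ge1$.
The \emph{class} of $j$ is $(\tau,\min\{m_j,N+1\})$.
Its \emph{weight} is $1/m_j$ if $m_j\le N$, and $1/(m_j-1)$ otherwise.
Each class is packed separately by \NF into bins of total weight at most $1$.
A bin is a machine of type $\tau$ that is opened at the time $t$ at which its first job arrives.
From time $t+s$ on, it processes its jobs in order of nondecreasing size, and it is then closed.

\begin{lemma}\label{le:pack}
Suppose that \textsc{Pack} receives jobs of one phase that have total value $V$ and satisfy $p_j\le D/2$.
Then it meets all deadlines, and its cost is at most
\[
\big(1+O(1/N)\big)\frac{2\gamma(c)}{\eps}\,V+O(ckNs).
\]
\end{lemma}

\begin{proof}
Consider a bin of type $\tau$ opened at time $t$.
All of its jobs are released in $[t,t+D)$, so they are known at time $t+s$.
If the class is $(\tau,m)$ with $m\le N$, the bin has at most $m$ jobs.
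By the sorting, job $j$ is finished after at most $m\,p_{j,\tau}\le\delta+p_j$ time units of processing.
If the class is $(\tau,N+1)$, then $m_jp_{j,\tau}\le\delta+p_{j,\tau}$ gives $p_{j,\tau}\le\delta/(m_j-1)$, so the whole load is at most $\delta$.
In both cases, $j$ is finished by $t+s+\delta+p_j\le r_j+\beta+p_j\le d_j$.
Moreover, the load is at most $\delta+D/2\le D$, so the machine costs at most $(1+1/N)c_\tau s$.

There are at most $k(N+1)$ classes, and their last bins cost $O(ckNs)$ in total.
Any other bin of a class $(\tau,m)$ with $m\le N$ has $\sum_j1/m_j=1$.
Any other bin of a class $(\tau,N+1)$ has weight more than $1-1/N$, and thus
\[
\sum_j\frac1{m_j}\ge\frac N{N+1}\Big(1-\frac1N\Big)=\frac{N-1}{N+1}.
\]
So each of these bins costs at most $(1+O(1/N))\,s\sum_jc_\tau/m_j$, where the sum is over its jobs.
Lemma~\ref{le:copies} and $s/\delta=1/\eps$ complete the proof.
\end{proof}

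\subsection{The \RESERVE Algorithm}
Call a type $\tau$ \emph{quick} if $s_\tau\le s-2D$.
For a set $Q$ of jobs, let
\[
G(Q)=\min_{T\subseteq[k]}\Big(\sum_{\tau\in T}f_\tau+\sum_{j\in Q}\min_{\tau\in T}c_\tau p_{j,\tau}\Big).
\]
This is the cost of processing $Q$ on at most one machine per type if windows are ignored.
It is monotone in $Q$, and $G(\emptyset)=0$.

The algorithm is given in Figure~\ref{fig:reserve}.
Steps~\ref{s:large}--\ref{s:quick} remove jobs that can be handled at lower-order cost.
A job that gets past these steps is called \emph{critical}.
In the analysis, $B_i$ and $V_i$ denote the final contents of these variables.
In particular, $V_i$ is the total value of the critical jobs of phase $i$.
We set $V_i=0$ for $i<0$.

\begin{figure}[ht]
\rule{\textwidth}{0.4pt}
\RESERVE($\eps$)\\
At the start of phase $i$, set $B_i=\emptyset$ and $V_i=0$, and choose $i^*\in\{i-H,\dots,i-2\}$ with maximum $V_{i^*}$.
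\begin{enumerate}
\item When a job $j$ arrives, go through the following steps until it is assigned.
\begin{enumerate}[label={\arabic{enumi}.\arabic*},ref={\arabic{enumi}.\arabic*}]
\item\label{s:large} If $\mu_j\ge D/2$, open an exclusive machine of its fastest type.
\item\label{s:slack} If $\sigma_j\ge s+D$, pass $j$ to one global copy of \LEVEL($1/N$).
\item\label{s:light} Add $j$ to $B_i$. If now $G(B_i)\le s/2$, assign $j$ to the \emph{light batch} of phase $i$.
\item\label{s:quick} If some quick type $\tau$ has $c_\tau p_{j,\tau}\le2\mu_j$, assign $j$ to such a type.
\item\label{s:reserve} Increase $V_i$ by $\mu_j$. If now $V_i\le NV_{i^*}$, assign $j$ to a machine of its fastest type in the reserve of phase $i^*$ whose load from phase $i$ is at most $D/2$.
This machine processes its jobs of phase $i$ during $[(i-1)D+s,\ iD+s]$.
\item\label{s:pack} Pass $j$ to the copy of \textsc{Pack} for phase $i$.
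\end{enumerate}
\item At time $(i+1)D$:
\begin{enumerate}[label={\arabic{enumi}.\arabic*},ref={\arabic{enumi}.\arabic*}]
\item\label{s:lightrun} Process the light batch $Q$ on new machines as in the definition of $G(Q)$.
\item\label{s:quickrun} For each quick type, pack the jobs from Step~\ref{s:quick} by \NF onto new machines with load at most $D$ each.
\item If $V_i>0$, open the \emph{reserve of phase $i$}. It consists of $\lceil2NV_i/D\rceil$ machines of every type and is closed at time $(i+H)D+s$.
\end{enumerate}
The machines of Steps~\ref{s:lightrun} and~\ref{s:quickrun} do not idle and are closed when they are done.
\end{enumerate}
\vspace{-.3cm}
\rule{\textwidth}{0.4pt}
\caption{The \RESERVE algorithm.}
\label{fig:reserve}
\end{figure}

Every $j\in B_i$ has $p_j\le\mu_j<D/2$ and $s<\sigma_j<s+D$.
Consequently,
\begin{equation}\label{eq:window}
[(i+1)D,\ iD+s]\ \subseteq\ [r_j,d_j]\ \subseteq\ [iD,\ iD+s+3D]\qquad\text{for all }j\in B_i .
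\end{equation}

\begin{lemma}\label{le:feasible}
\RESERVE is well defined and meets all deadlines.
\end{lemma}

\begin{proof}
This is clear for Step~\ref{s:large}.
For Steps~\ref{s:slack} and~\ref{s:pack}, it follows from Theorem~\ref{th:order} and Lemma~\ref{le:pack}.
For the other steps, we check that processing takes place within the first interval in~\eqref{eq:window}.

The light batch costs at most $s/2$ and all prices are at least $1$.
So its machines are done by time $(i+1)D+s/2\le iD+s$.
A job assigned to a quick type $\tau$ has $p_{j,\tau}\le2\mu_j<D$.
Its machine is done by time $(i+1)D+(s-2D)+D=iD+s$.

If Step~\ref{s:reserve} assigns a job, then $V_{i^*}>0$, so the reserve exists.
Its total load from phase $i$ is at most $NV_{i^*}$.
Hence one of its $\lceil2NV_{i^*}/D\rceil$ machines of the required type has load at most $D/2$, and the new job raises this load to at most $D$.
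The reserve is ready by time $(i^*+1)D+s\le(i-1)D+s$, and it stays open until $(i^*+H)D+s\ge iD+s$.
The intervals used by different phases do not overlap, and $(i-1)D+s\ge(i+1)D$.
\end{proof}

\begin{lemma}\label{le:lowerorder}
The total cost of all machines other than those of \textsc{Pack} is $O(ckN^2)\OPT$.
Moreover, at most $O(N)\OPT/s$ phases contain a critical job.
\end{lemma}

\begin{proof}
A job in Step~\ref{s:large} costs at most $c(s+p_j)\le c(2N+1)\mu_j$.
Step~\ref{s:slack} costs $O(cN+\log k)\OPT$ by Theorem~\ref{th:order}, because deleting jobs does not increase the optimal cost.

Next, $G(B_i)$ is at most the cost that \OPT incurs while processing jobs of $B_i$, plus the setup costs of the machines it uses for them.
By~\eqref{eq:window}, a machine of type $\tau$ that is open for $L$ time units processes jobs from at most $L/D+N+4$ of the sets $B_i$.
As $f_\tau(L/D+N+4)\le(2N+4)c_\tau L$, we obtain
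\[
\sum_iG(B_i)\le(2N+5)\,\OPT .
\]
This bounds the cost of the light batches.
Call phase $i$ \emph{heavy} if some job of $B_i$ is not in the light batch.
Then $G(B_i)>s/2$, so there are $O(N)\OPT/s$ heavy phases.
Every phase with a critical job is heavy, which proves the second claim.

All remaining costs arise in heavy phases.
If the jobs assigned to a quick type $\tau$ in one phase have total size $P$, they cost at most $(1+2P/D)c_\tau s+c_\tau P\le cs+(2N+1)c_\tau P$.
Here $c_\tau P$ is at most twice their value.
The reserve of phase $i$ is open for $(H-1)D+s\le4s$ time units, so it costs at most
\[
4cks\,(2NV_i/D+1)=8ckN^2V_i+4cks .
\]
Altogether, these costs are $O(ckN^2)\sum_j\mu_j$ plus $O(cks)$ per heavy phase, which is $O(ckN^2)\OPT$.
\end{proof}

Say that phase $i$ \emph{overflows} if $V_i>NV_{i^*}$.
Only overflowing phases pass jobs to \textsc{Pack}.
The next lemma provides the factor of two.

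\begin{lemma}\label{le:overflow}
The sum of $V_i$ over all overflowing phases is at most $(1/2+4/N)\,\OPT$.
\end{lemma}

\begin{proof}
Call an overflowing phase $i$ \emph{dominated} if some phase $i'\in\{i+2,\dots,i+H\}$ also overflows.

\emph{Dominated phases.}
Map each dominated phase $i$ to the smallest such $i'$.
Then $V_{i'}>NV_i$, since $i'$ overflows and $i\in\{i'-H,\dots,i'-2\}$.
At most two phases are mapped to the same $i'$.
Indeed, if $i_1<i_2<i_3$ were, then $i_1+2\le i_3<i'$ would contradict the choice of $i'$ for $i_1$.
Hence the dominated phases have total value at most $(2/N)\sum_{i'}V_{i'}\le(2/N)\OPT$.

\emph{Other overflowing phases.}
Any two of these are either consecutive or more than $H$ apart.
So they form \emph{clusters} of one or two consecutive phases, and the first phases of different clusters are more than $H$ apart.
To a cluster with first phase $i$, associate the interval
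\[
E=[iD-s,\ iD+s+4D].
\]
Its length is $HD$, so these intervals are pairwise disjoint.
By~\eqref{eq:window}, \OPT processes the critical jobs of the cluster during $[iD,\,iD+s+4D]$.

Consider a machine of \OPT that processes some of these jobs.
Let $\tau$ be its type, and let $P\le s+4D$ be their total size and $V\le c_\tau P$ their total value.
We claim that the machine incurs cost at least $\frac{2N+2}{N+4}V$ during $E$.
If $\tau$ is quick, then $c_\tau P>2V$, because none of the jobs was assigned in Step~\ref{s:quick}.
Otherwise $s_\tau>s-2D$.
The machine is open during the $s_\tau$ time units before it starts the first of these jobs, and this period lies in $E$.
Its cost during $E$ is therefore at least
\[
c_\tau(P+s-2D)\ \ge\ c_\tau P\Big(1+\frac{s-2D}{s+4D}\Big)\ \ge\ \frac{2N+2}{N+4}\,V .
\]
Summing over all machines and clusters, the clusters have total value at most $\frac{N+4}{2N+2}\OPT\le(\frac12+\frac2N)\OPT$.
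\end{proof}

\begin{theorem}\label{th:sharp}
For all $k\ge2$, $c\ge1$ and $0<\eps\le1/k$,
\[
\frac{\gamma(c)}{\eps}\ \le\ \rrand(k,c,\eps)\ \le\ \rdet(k,c,\eps)\ \le\ \big(1+O((k\eps)^{1/3})\big)\frac{\gamma(c)}{\eps}.
\]
\end{theorem}

\begin{proof}
The lower bound is Lemma~\ref{le:burst}.
For the upper bound, recall that $c\le4\gamma(c)$.
If $N<4$, then $k\eps>1/64$, and the claim follows from Theorem~\ref{th:order} because $\log k\le k\le1/\eps$.

For $N\ge4$, we run \RESERVE, which is feasible by Lemma~\ref{le:feasible}.
We apply Lemma~\ref{le:pack} to each overflowing phase.
By Lemma~\ref{le:lowerorder}, the terms $O(ckNs)$ and all costs outside \textsc{Pack} add up to $O(ckN^2)\OPT$.
By Lemma~\ref{le:overflow}, the competitiveness is thus at most
\[
\big(1+O(1/N)\big)\frac{2\gamma(c)}{\eps}\Big(\frac12+\frac4N\Big)+O(ckN^2).
\]
Finally, $k\eps N^3\le1$ gives $ckN^2\le4\gamma(c)/(\eps N)$, and $1/N=O((k\eps)^{1/3})$.
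\end{proof}

\section{Conclusion}
For minimum slack $(1+\eps)s$ with $0<\eps\le1$, we determined the worst-case competitiveness of \PROBLEM up to a constant factor for every $k\ge2$, and up to a factor of $1+o(1)$ as $k\eps\to0$.
In the latter regime, a single burst of identical jobs on two machine types is asymptotically the hardest input.

We do not know the leading constant when $k$ is of order $1/\eps$ or larger, and we do not claim that the error term $(k\eps)^{1/3}$ is optimal.
Both algorithms enumerate subsets of the types, so it also remains open what competitiveness can be achieved in time polynomial in both $n$ and $k$.

\end{document}
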